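# Memory–Reload Trade-offs for Adaptive Minimum Cost Seed Selection under Independent Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GPU method GAAS for adaptive minimum cost seed selection (AMCSS) keeps two objects in device memory: a near-linear pool of samples, and the whole social graph, which it consults to repair the pool after each cascade. We ask whether the graph can be evicted. In our model, a host that knows the graph sends the device an $s$-bit summary at most $r$ times. The device selects seeds one by one, sees every cascade, and has unlimited computing power.

For the independent cascade model with non-uniform costs, we prove unconditionally that $s\le n^{1+(1-\epsilon)/r}$ forces a worst-case approximation ratio of $n^{\Omega(\epsilon^2/(r^2\log 2r))}/\log^4 n$ on $n$-node graphs. The hard graphs are acyclic, use two cost values, and have cascades of at most four hops. In particular, a subpolynomial ratio from a single summary requires $m^{1-o(1)}$ bits on graphs with at most $m$ edges. Conversely, for graphs of bounded cascade depth with costs in $[1,n]$, we give an $O(\log n)$-approximate policy with $s=n^{1+O(1/r)}\,\mathrm{polylog}\,n$ for every $r\ge2$. For this class and fixed $r$, the required summary size is therefore $n^{1+\Theta(1/r)}$.

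## 1 INTRODUCTION

A viral marketing campaign pays a few users, called *seeds*, and relies on word of mouth to reach the rest. In adaptive minimum cost seed selection (AMCSS), the advertiser observes each cascade before paying for more seeds, and must reach $\eta$ users at minimum expected cost [9, 16].

ASTI [16] made this problem practical by estimating influence with multi-root reverse reachable sets (mRR-sets). GAAS, by Guo, Feng, Li and Shi [11], moves the computation to a GPU and updates mRR-sets between rounds instead of regenerating them. Its space bound has a near-linear term for the samples and an $O(m)$ term for the graph. For graphs that outgrow the device, its authors suggest using several GPUs.

A natural next step would be to push reuse further. The graph could stay on the host, while the device works from a compact summary that is rarely refreshed. Two related problems admit such summaries. For adaptive influence maximization, a fixed seed set is within a factor $O(\log n/\log\log n)$ of the best adaptive policy [6]. For set cover with independently drawn demands, storing one set per element gives a logarithmic ratio [10].

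We show that AMCSS behaves differently. Call a policy an *$(r,s)$-policy* if the device receives at most $r$ summaries, or *loads*, of $s$ bits each. All our results concern the independent cascade (IC) model. Our contributions are as follows.

- **A lower bound for arbitrary summaries.** With non-uniform costs and fixed $r$, a worst-case ratio of $n^{o(1)}$ requires $s\ge n^{1+1/r-o(1)}$ (Theorem 4.9). No complexity assumption is needed.
- **Limits on evicting the graph.** In the same setting, one load of $m^{1-\epsilon}$ bits forces a polynomial ratio. With loads of $n\,\mathrm{polylog}\,n$ bits, a polylogarithmic ratio requires $\Omega(\sqrt{\log n}/\log\log n)$ loads (Corollary 4.10).
- **A policy of the same order.** For bounded cascade depth and costs in $[1,n]$, a class that contains our hard instances, $r\ge2$ loads of $n^{1+O(1/r)}\,\mathrm{polylog}\,n$ bits give ratio $O(\log n)$ (Theorem 5.3).

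## 2 PRELIMINARIES

### 2.1 The Diffusion Model

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Under IC [14], each edge $e$ is independently *live* with probability $p(e)$ and *blocked* otherwise. The live edges form a hidden *realization* $\phi$. If $A$ is the current active set, seeding $v\notin A$ activates the nodes reachable from $v$ in $\phi-A$. The history depends only on edges with tails in $A$. Conditioned on it, all other edges keep their original distribution.

We say that $G$ has *cascade depth* at most $L$ if, in every realization, every live path can be replaced by a live path with the same ends, at most $L$ edges, and no new nodes. Residual graphs inherit this property.

### 2.2 Adaptive Minimum Cost Seed Selection

Each node has a cost $c(v)\ge1$. In every round, a policy seeds one inactive node and receives the set of newly activated nodes as *feedback*. It must continue until $\eta$ nodes are active. Batched policies can be simulated in this form at no extra cost. We write $\mathrm{OPT}$ for the minimum expected cost. The *ratio* of a policy is its expected cost divided by $\mathrm{OPT}$.

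Let $\eta_A=\max\{\eta-|A|,0\}$. Let $I_A(v)$ be the number of nodes reachable from $v$ in a random realization of $G-A$, with $I_A(v)=0$ for $v\in A$. The *truncated gain* $\Gamma_A(v)=\mathbb E[\min\{I_A(v),\eta_A\}]$ is non-increasing in $A$.

### 2.3 Host and Device

**Definition 2.1 ($(r,s)$-Policy).** The *host* knows the instance. The *device* knows only $V$, $c$ and $\eta$. Both see all seeds and feedback, share random bits, and have unlimited computing power. The host sends at most $r$ loads of at most $s$ bits each. The first precedes all seeds, and the others arrive between rounds at times of the host's choice. The device selects every seed.

The device may remember all past loads and feedback free of charge.

### 2.4 mRR-sets and GAAS

An mRR-set consists of the nodes that reach a random set of roots in a random realization of the residual graph. The roots make up about a $1/\eta_A$ fraction of the inactive nodes, so the probability that $v$ belongs to the set is within a constant factor of $\Gamma_A(v)/\eta_A$ [16].

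With its other parameters fixed, the space bound reported for GAAS is $O(m+n\log n)$ [11, Theorem 4.8]. GAAS probes the graph when it updates its pool, and regenerates the pool whenever $\eta_A$ halves. Consider any variant that receives a near-linear pool from the host $r$ times and otherwise works without the graph. Whatever its update rule, it is an $(r,n\,\mathrm{polylog}\,n)$-policy.

## 3 RELATED WORK

**Adaptive Seed Selection.** Golovin and Krause [9] and Esfandiari et al. [8] analyze greedy policies with oracle access to marginal gains. ASTI and GAAS implement this access through reverse sampling [4]. All of these have unrestricted access to the instance. Požar [15] proves a lower bound for exact summaries at graph separators. Our bound allows a large approximation error and constrains only the cost of the resulting campaign.

**Limited Adaptivity.** The closest lower bound is that of Agarwal, Assadi and Khanna [1]. For stochastic set cover on $N$ elements, they show that fixing an order of items in each of $r$ rounds loses a factor $\Omega(N^{1/r}/r^3)$. We borrow their idea of a tree of nested residual problems. Their bound does not apply to our device, which reacts after every seed and could be hard-wired to solve any fixed instance.

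**Universal and Streaming Set Cover.** A universal cover assigns a set to each element before the demands are known. It can lose a polynomial factor on worst-case demands [13], but only a logarithmic factor on independent ones [10]. We allow arbitrary summaries, and our demands must be generated by IC cascades. Space–pass trade-offs for streaming set cover [2, 12] measure the difficulty of reading a deterministic instance. In our model, such an instance needs just one $n$-bit load containing its solution.

## 4 THE MEMORY LOWER BOUND

### 4.1 Overview

The hard instance is a tree of *blocks* with height $r$ and branching factor about $n^{1/r}$. Activating a block's *gate* starts a cascade that activates all but a few of its child subtrees. The gates of the surviving children must then be activated through cheap *promoters*. A random table with about $n^{1+1/r}$ entries determines which promoters do this efficiently.

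The argument has three steps. Section 4.2 uses independent edges to produce a correlated set of survivors, which acts as a random query to the table. Section 4.3 shows that a small summary rarely answers this query, even if the device experiments by buying seeds. Section 4.4 observes that a root-to-leaf path poses $r$ queries, while only $r-1$ loads follow the first seed.

### 4.2 The Hard Instances

**Parameters.** Let $\gamma=10^{-6}$, $\epsilon\in(0,1]$ and $s\le n^{1+(1-\epsilon)/r}$. Let $n$ exceed a sufficiently large absolute constant. We assume

$$\frac{\gamma\epsilon^2\ln n}{r^2\ln 2r}\ge4\ln\ln n,\tag{1}$$

since otherwise the bound of Theorem 4.9 is below 1. Put

$$\lambda=n^{1/r},\quad a=100r,\quad w=\Big\lfloor\frac{\epsilon\ln\lambda}{200\ln a}\Big\rfloor,\quad Q=a^w,\quad W=Q^7,\quad Y=\Big\lfloor\frac n{2r}\Big\rfloor .$$

Let $d$ be the largest integer with $\beta:=\binom dw\le\lambda/Q^8$. Let $t$ be the largest integer at most $d/2$ with $M:=\binom dt\le Y\beta/Q^{17}$. Finally, put

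$$\sigma=t/d,\qquad K=\beta\sigma^w,\qquad B=\binom tw,\qquad h=\lfloor\epsilon w/2\rfloor .$$

Here $\beta$ is the branching factor and $M$ is the table size. Powers of $Q$ absorb lower-order losses.

**Lemma 4.1.** *The parameters satisfy:*

- *(a) $r\le\sqrt{\ln n}$, $\;w\ge1000r\epsilon^{-1}\ln\ln n$, and $\ln^{100}n\le Q\le\lambda^{\epsilon/200}$;*
- *(b) $a^{100}w\le d\le Q$ and $(d/w)^w\le\lambda$;*
- *(c) $w\le t<6rw\le\ln n$ and $M\ge n\lambda/Q^{27}$;*
- *(d) $1\le B\le K\le t^w/w!\le(et/w)^w\le2^{-w}Q$.*

*Proof.* Part (a) follows from (1), the definition of $w$, and $\ln a\le7\ln 2r$.

For (b), maximality of $d$ gives $(e(d+1)/w)^w\ge\binom{d+1}w>Q^{192}$, so $d\ge a^{100}w$. Also $(d/w)^w\le\beta\le\lambda\le a^{400w/\epsilon}$, so $d\le wa^{400/\epsilon}\le Q$.

For (c), since $\binom{d+1}w\le2\beta$, we have $\beta\ge\lambda/(2Q^8)\ge\lambda^{0.9}$. Since $Y\ge Q^{17}$, we have $t\ge w$. By (b),

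$$\binom d{6rw}\ge\Big(\frac d{6rw}\Big)^{6rw}\ge\Big(\frac{ed}w\Big)^{3rw}\ge\beta^{3r}\ge n^{2.7}>Y\beta .$$

Hence $t<6rw$, and $6rw\le\ln n$ by the definition of $w$. Maximality of $t$ gives $M\ge Y\beta/(dQ^{17})\ge n\lambda/Q^{27}$.

Part (d) follows from $t-i\le(d-i)\sigma\le t$ and $12er\le a$. □

**Nodes.** The blocks form a complete $\beta$-ary tree with levels $0,\dots,r$. The children of a block $x$ are written $xI$, where the *label* $I$ is a $w$-subset of $[d]$. Every block has a gate $g_x$ and $W$ *followers*. Every internal block also has a *master* and $d$ *switches* $z_{x,1},\dots,z_{x,d}$.

These are the *tree nodes*, and we set $\eta$ to their number. Thus $\eta\le2\beta^r\cdot2W\le4n/Q$. We add a promoter $(j,y)$ for each $j\in[r]$ and $y\in[Y]$. Isolated *fillers* bring the number of nodes to $n$, and there are at least $\eta$ of them.

The root gate, the promoters and the fillers cost 1. All other nodes cost $W$.

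**Tables.** A *key* is a $t$-subset of $[d]$. Each internal block $x$ has an independent, uniformly random *table* $T_x$ mapping keys to $[Y]$. If $x$ is at level $j-1$, then promoter $(j,T_x(X))$ *owns* the key $X$ of $x$. Each label lies in exactly $MB/\beta$ keys.

**Edges.** Edges have probability 1 unless stated otherwise.

1. Each gate points to its block's followers.
2. The gate of an internal block points to each of its switches with probability $1-\sigma$. It points to its master with probability $1-1/K$, except at the root, where this probability is 0.
3. Each master points to its block's switches.
4. For every label $I\ni i$, the switch $z_{x,i}$ points to all nodes in the subtree of $xI$.
5. The owner of a key $X$ of $x$ points to $g_{xI}$ for every label $I\subseteq X$.

The graph is acyclic. A path reaches its first switch within three edges, and that switch points to all later nodes of the path. A path with no switch has at most two edges. Hence the cascade depth is at most 4.

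**Surviving Blocks.** Let $U_x=\emptyset$ if the edge from $g_x$ to its master is live. Otherwise, let $U_x$ be the set of indices $i$ for which $(g_x,z_{x,i})$ is blocked. The root *survives*, and $xI$ survives if $x$ survives and $I\subseteq U_x$. Survival does not depend on the tables or on the policy.

*Example 4.2.* For illustration, take $d=6$, $w=2$ and $t=3$. If $U_x=\{1,2,3\}$ for a surviving block $x$, then three of its fifteen children survive. The key $\{1,2,3\}$ serves all three, whereas $\{1,2,4\}$ serves one. A device that knows the owners of only a few keys will usually have to use keys of the second kind.

Two facts hold as long as only nodes of cost 1 are seeded.

- **(F1)** The followers of a surviving block are activated only by its gate. The gate of a surviving non-root block is activated only by a promoter pointing to it.
- **(F2)** Once $g_x$ is active, the entire subtree of every child $xI$ with $I\not\subseteq U_x$ is active.

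For (F1), induction from the root shows that the masters of the block's proper ancestors stay inactive, as do the switches that point into the block. Fact (F2) follows from edge types 2–4.

**Lemma 4.3.** *Each of the levels $1,\dots,r$ has $K$ surviving blocks in expectation. The total number $N$ of surviving blocks satisfies $\mathbb E[N^2]\le Q^3$.*

*Proof.* The expected number of surviving children is $K$ for the root and 1 for any other surviving internal block. This gives the first claim.

Condition on the survival of a block $x$. For a proper ancestor $x'$, the set $U_{x'}$ contains the label leading toward $x$, and contains each other index independently with probability $\sigma$. The expected number of surviving children of $x'$ is therefore

$$\sum_{i=0}^w\binom wi\binom{d-w}i\sigma^i\le2^w\,t^w/w!\le Q .$$

For $x$ itself, this expectation is at most $K\le Q$. A surviving child off the path to $x$ has at most $r$ surviving blocks in its subtree in expectation. Hence $\mathbb E[N\mid x\text{ survives}]\le(r+1)(1+rQ)$. Since $\mathbb E[N]\le1+rQ$, we obtain $\mathbb E[N^2]\le(r+1)(1+rQ)^2\le Q^3$. □

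**Lemma 4.4.** *For every choice of tables, $\mathrm{OPT}\le(K/B)\ln^2n$.*

*Proof.* Seed the root gate and proceed level by level. For each surviving internal block $x$, the feedback reveals $U_x$. Choose keys that together contain all $D=\binom{|U_x|}w$ surviving labels, and seed their owners.

If $D=0$, no key is needed. If $|U_x|\le t$, one suffices. Otherwise we use the standard random covering argument [7]. Choosing $\lceil(D/B)\ln B\rceil$ random $t$-subsets of $U_x$ leaves at most $D/B$ labels uncovered in expectation. So $1+(1+\ln B)D/B$ keys suffice.

By (F2), the only tree nodes left inactive belong to surviving internal blocks whose master edge is blocked. Each such block leaves $1+|U_x|$ nodes, and we make up for them with fillers. There are $r$ such blocks in expectation. For each, $\mathbb E[D]=K$ and $\mathbb E|U_x|=t$. The total expected cost is at most

$$1+r\big(2+t+(1+\ln B)K/B\big)\le(K/B)\ln^2n .$$

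This proves the lemma. □

### 4.3 What a Summary Reveals about a Table

Fix an $(r,s)$-policy. We *truncate* its run just before a seed that would bring the total cost to $W$ or more. The resulting run has fewer than $W$ seeds, all of cost 1. Until the end of Section 4.4, all events refer to this run. Probabilities are over the tables, the realization and the policy's random bits.

We first show that knowledge of a table can be replaced by knowledge of a few entries. This is a form of the presampling idea from cryptography [5, 17]. We prove the version we need.

**Lemma 4.5.** *Let $T$ be a uniformly random table, $\delta>0$, and $u$ a positive integer. Suppose that each partial table $F$ has weights $\mu_F(X,y)\ge0$, for $X\notin\mathrm{dom}\,F$ and $y\in[Y]$, whose sum is at most $\delta Y/2$. With probability at least $1-2^{-u}$, some restriction $F$ of $T$ to fewer than $u$ keys satisfies*

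$$\sum_{X\notin\mathrm{dom}F}\mu_F(X,T(X))<\delta .$$

*Proof.* Summing over sequences of distinct keys, define

$$\Psi=\sum_{X_1,\dots,X_u}\ \prod_{i=1}^u\mu_{T|\{X_1,\dots,X_{i-1}\}}\big(X_i,T(X_i)\big).$$

The value $T(X_i)$ is uniform given the earlier values. Summing out the indices from last to first gives $\mathbb E[\Psi]\le(\delta/2)^u$. If $T$ has no suitable restriction, the same order of summation gives $\Psi\ge\delta^u$. Markov's inequality completes the proof. □

Let $x$ be a surviving internal block. We use the following terms.

- A key $X$ of $x$ is *relevant* if $|X\cap U_x|\ge w$, and *heavy* if $|X\cap U_x|\ge t-h$.
- The block is *regular* if $|U_x|\le t+2w$.
- If $g_x$ is activated, $S_x$ is the set of seeds chosen from the start of the run until the first load after that activation. If there is no such load, $S_x$ contains all seeds.
- The block is *lucky* if it is regular, its gate is activated, and $S_x$ contains the owner of a relevant heavy key of $x$.

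**Lemma 4.6.** *The probability that some block is lucky is at most $Q^{-5}$.*

*Proof.* Consider an internal block $x$ at level $j-1$. Fix the random bits, all other tables, and the states of all edges not leaving $g_x$, in such a way that $x$ survives. The remaining randomness consists of $T_x$ and the states $\xi$ of the edges leaving $g_x$. It suffices to show that $x$ is lucky with probability at most $3Q^{-7}$, because $3Q^{-7}\mathbb E[N]\le Q^{-5}$.

*Counting views.* The *view* $H$ records all loads, load times, seeds and feedback up to the choice of the seed that activates $g_x$. It excludes the feedback of that seed. Whether this moment occurs, and the view at it, depend on $T_x$ but not on $\xi$.

The feedback is specified by the activation round of each node. So there are at most $2^{r(s+1)}(n+1)^{3n}$ possible views. With $u=\lceil Qn\lambda^{1-\epsilon}\rceil$, this number is at most $2^{u/2}$.

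*Simulation with a partial table.* Given a possible view $H$, an outcome $\xi$ and a partial table $F$, resume the campaign from $H$ with no further loads. Generate the type 5 edges into the children of $x$ from $F$ instead of $T_x$. Truncate as before, and stop if the device's next action is undefined. Let $S(H,\xi,F)$ contain all seeds of this simulation, including those in $H$. Define

$$\mu_F(X,y)=\Pr_\xi\big[X\text{ is relevant and }(j,y)\in S(H,\xi,F)\big].$$

There are fewer than $W$ seeds, and at most $KMB/\beta$ relevant keys in expectation. The weights thus sum to at most $WKMB/\beta\le YQ^{-8}$.

Apply Lemma 4.5 with $\delta=Q^{-7}$ to every possible view. Except with probability $2^{-u/2}\le Q^{-7}$, the table $T_x$ has a suitable restriction for each view. Fix such a table under which $g_x$ is activated. This determines the actual view $H$ and a restriction $F$, while $\xi$ retains its original distribution.

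With probability at least $1-Q^{-7}$, no relevant key outside $\mathrm{dom}\,F$ has its owner in $S(H,\xi,F)$. On this event, the real run agrees with the simulation until the next load, by induction on the rounds. Indeed, the seed that activates $g_x$ has no type 5 edges into the children of $x$. After that seed, the non-surviving children are active by (F2). Each later seed points to the same surviving children in both graphs, and all other edges are identical.

Hence $S_x\subseteq S(H,\xi,F)$, and $x$ can be lucky only through a key in $\mathrm{dom}\,F$.

*Stored keys are rarely heavy.* Given its size, $U_x$ is a uniformly random subset of $[d]$. For a fixed key $X$, a union bound over its $(t-h)$-subsets gives

$$\Pr[x\text{ is regular and }X\text{ is heavy}]\le\binom th\binom{t+2w}{2w+h}\Big/\binom d{t-h}.$$

We use $\binom ki\le(ek/l)^l$ for $i\le l\le k$, together with $h\le\epsilon w/2$ and Lemma 4.1. They give

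$$\binom th\le Q,\qquad\binom{t+2w}{2w+h}\le\Big(\frac{8er}3\Big)^{3w}\le Q^3,\qquad\frac M{\binom d{t-h}}\le\Big(\frac{2d}w\Big)^h\le Q\lambda^{\epsilon/2}.$$

There are fewer than $u\le Q^2n\lambda^{1-\epsilon}$ keys in $\mathrm{dom}\,F$. The union bound over them is at most

$$uQ^5\lambda^{\epsilon/2}/M\le Q^{34}\lambda^{-\epsilon/2}\le Q^{-7}.$$

The three error probabilities sum to at most $3Q^{-7}$. □

A promoter could still be useful by owning many relevant keys. The next lemma excludes this.

**Lemma 4.7.** *Except with probability $2Q^{-5}$, every promoter owns at most $\ln n$ relevant keys, counted over all surviving blocks.*

*Proof.* By Lemma 4.3, $\Pr[N>Q^4]\le Q^{-5}$. Fix states of the type 2 edges with $N\le Q^4$. There are then at most $NMB/\beta\le Y$ relevant keys, and their owners are still independent. A given promoter owns at least $k=\lceil\ln n\rceil$ of them with probability at most $\binom YkY^{-k}\le1/k!\le n^{-2}$. A union bound over promoters gives $1/n\le Q^{-5}$. □

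### 4.4 Counting Blind Blocks

A surviving non-root block is *blind* if its gate is activated and no load occurs both after the activation of its parent's gate and before that of its own. This includes a block whose gate is activated before its parent's. Let $N_{\rm b}$ be the number of blind blocks.

**Lemma 4.8.** $K\le\mathbb E[N_{\rm b}]+\mathbb E\big[N\cdot\mathbb I\{\text{truncation occurs}\}\big]$.

*Proof.* Suppose that no truncation occurs. Promoters and fillers have no incoming edges, so fewer than $W$ of them are active. Since the target is reached, fewer than $W$ tree nodes are inactive. Every surviving block therefore has an active follower and, by (F1), an active gate.

Consider the path from the root to a surviving leaf. If no block on it were blind, its $r+1$ gates would be activated in order, with a load between each consecutive pair. Together with the initial load, this makes $r+1$ loads. So the path has a deepest blind block $x$, and the gates below $x$ on the path are activated after $g_x$.

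For a non-root block $x$ and a leaf $\ell$ in its subtree, define the event $\mathcal E_{x,\ell}$ as follows: $x$ is blind, and no gate on the path from $x$ to $\ell$ is active when the seed that activates $g_x$ is chosen. We have shown that, without truncation, every surviving leaf $\ell$ satisfies $\mathcal E_{x,\ell}$ for some $x$.

By (F1), the event $\mathcal E_{x,\ell}$ is determined without inspecting the edges that leave the gates on this path. Given that $x$ survives, those edges alone decide whether $\ell$ survives. Hence

$$\Pr[\mathcal E_{x,\ell}\text{ and }\ell\text{ survives}]\le\Pr[x\text{ is blind}]\cdot\Pr[\ell\text{ survives}\mid x\text{ survives}].$$

The last factor sums to 1 over the leaves in the subtree of $x$, since the expected number of surviving children below the root is 1. Summing over $x$ bounds the expected number of surviving leaves in runs without truncation by $\mathbb E[N_{\rm b}]$. The expected number over all runs is $K$. □

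### 4.5 The Complete Lower Bound and Its Consequences

**Theorem 4.9.** *There are absolute constants $\gamma>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $r\ge1$ and $\epsilon\in(0,1]$. Every $(r,s)$-policy with $s\le n^{1+(1-\epsilon)/r}$ has ratio at least*

$$n^{\gamma\epsilon^2/(r^2\ln 2r)}\big/\ln^4n$$

*on some acyclic $n$-node IC instance with cascade depth at most 4 and two cost values in $[1,n]$.*

*Proof.* Assume (1). Let $\bar c$ be the policy's expected cost, averaged over the tables. We claim that

$$\bar c\ge\frac{K\,e^{hw/t}}{2B\ln n}.\tag{2}$$

The right side is at most $Q^2$, so we may assume $\bar c\le Q^2$. Truncation then has probability at most $Q^{-5}$.

Let $\mathcal B$ be the event that truncation occurs, some block is lucky, or the conclusion of Lemma 4.7 fails. Then $\Pr[\mathcal B]\le4Q^{-5}$. Cauchy–Schwarz and Lemma 4.3 give $\mathbb E[N\,\mathbb I_{\mathcal B}]\le2/Q$.

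Outside $\mathcal B$, consider a blind block with a regular parent $x$. Its gate is activated by a promoter in $S_x$, through a relevant key that is not heavy. Such a key contains at most $\binom{t-h}w\le Be^{-hw/t}$ surviving labels. Each seed therefore accounts for at most $Be^{-hw/t}\ln n$ of these blocks.

Given that a non-root block survives, its parent's set has size $w+\mathrm{Bin}(d-w,\sigma)$. By a Chernoff bound, the parent is irregular with probability at most $e^{-w^2/(3t)}\le e^{-w/(18r)}\le1/(4r)$. So at most $K/4$ surviving blocks have irregular parents in expectation.

Combining these bounds with Lemma 4.8 yields

$$K\le\bar c\,Be^{-hw/t}\ln n+K/4+4/Q,$$

which proves (2). By Lemma 4.4, some choice of tables gives ratio at least $e^{hw/t}/(2\ln^3n)$. Finally,

$$\frac{hw}t\ge\frac{\epsilon w}{24r}\ge\frac{\epsilon^2\ln n}{24\cdot400\cdot7\,r^2\ln 2r}\ge\frac{\gamma\epsilon^2\ln n}{r^2\ln 2r}.$$

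The theorem follows. □

**Corollary 4.10.** *The following worst-case bounds hold for AMCSS under IC with non-uniform costs.*

1. *For fixed $r$, ratio $n^{o(1)}$ requires $s\ge n^{1+1/r-o(1)}$.*
2. *Fix $\epsilon\in(0,1]$, let $m$ be sufficiently large, and let $n\ge\sqrt m$. On graphs with $n$ nodes and at most $m$ edges, every $(1,m^{1-\epsilon})$-policy has ratio $m^{\Omega(\epsilon^2)}$.*
3. *If $s=n\,\mathrm{polylog}\,n$, a polylogarithmic ratio requires $r=\Omega(\sqrt{\log n}/\log\log n)$.*

*Proof.* Part 1 is immediate. For part 2, use the construction on $n'=\lfloor\sqrt m\rfloor$ nodes, noting that $m^{1-\epsilon}\le(n')^{2-\epsilon}$. Add $n-n'$ isolated nodes of cost $W$. They are never seeded before truncation, so the proof is unchanged.

For part 3, we may assume $r\le\sqrt{\ln n}$. The theorem then applies with $\epsilon=1/2$ and gives $r^2\ln 2r=\Omega(\log n/\log\log n)$. □

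**Discussion.** Part 2 shows that no compression scheme can reduce the graph term in the space bound of GAAS to $m^{1-\epsilon}$ with a subpolynomial ratio, unless the device returns to the graph during the campaign. Part 3 bounds how often a device with a near-linear pool must return. These are asymptotic worst-case statements, and we have not optimized $\gamma$.

## 5 A POLICY FOR BOUNDED CASCADE DEPTH

Assume that costs lie in $[1,n]$ and that the cascade depth is at most $L\ge1$. Fix a parameter $\kappa\ge2$. We design a summary that remains useful until either the remaining target or a greedy threshold falls by a factor $\kappa$.

### 5.1 Compressing a Sample

A *sample at scale $\nu$* consists of an independent realization $\omega$ and a root set $Z$ that contains each node independently with probability $1/\nu$. For an active set $A$, let $R$ be the set of nodes that reach a root in $\omega-A$. This is an mRR-set with independently chosen roots. The sample *succeeds* for $v$ at $A$ if $v\in R$.

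The *faults* are the roots in $A$ and the $\omega$-live edges from $A$ to $R$. A live path to a root meets $A$ exactly when one of its edges, or its final root, is a fault. To see this, consider the last node of the path in $A$. The next lemma shows that cascades create few faults, even when they activate many nodes.

**Lemma 5.1.** *There is an integer $f=O(L\kappa\log^3n)$, $f\ge2$, with the following property. Let $A$ be the active set of any policy at a stopping time, and take an independent sample at scale $\nu$. The probability that $|A|\le2\kappa\nu$ and there are more than $f$ faults is at most $n^{-10}$.*

*Proof.* Write $p(A,D)=\sum_{u\in A,v\in D}p(u,v)$. Fix a node set $Z'$, and let $D_i$ be the set of nodes whose distance to $Z'$ in the true realization $\phi$ is $i$. We claim that

$$\Pr[Z'\cap A=\emptyset\text{ and }p(A,D_i)\ge y]\le e^{-y}.\tag{3}$$

Reverse search determines $D_0,\dots,D_i$ without inspecting edges with heads in $D_i$. Condition on these sets, on all other edges, and on the policy's random bits. Run the campaign, inspecting an edge with its head in $D_i$ when its tail becomes active. If $Z'\cap A=\emptyset$, every inspected edge is blocked. In a sequence of adaptively chosen independent trials, the probability that all fail until their success probabilities sum to $y$ is at most $e^{-y}$. This proves (3).

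Each of the following statements fails with probability at most $n^{-11}$ for suitable constants.

1. If $|A|\le2\kappa\nu$, then $|Z\cap A|\le k$ for some fixed $k=O(\kappa\log n)$, by a Chernoff bound.
2. Form $O(k\log n)$ groups, placing each root in each group independently with probability $1/(k+1)$. If $|Z\cap A|\le k$, every root outside $A$ lies in a group disjoint from $A$. Indeed, each group has this property for a given root with probability at least $1/(e(k+1))$.
3. By (3), every group disjoint from $A$ satisfies $p(A,D_i)=O(\log n)$ for all $i$.

Let $R_\phi$ be the set of nodes that reach a root in $\phi-A$. By the depth assumption and statement 2, it is covered by the layers $D_0,\dots,D_L$ of the groups disjoint from $A$. Thus $p(A,R_\phi)=O(L\kappa\log^3n)$.

Given $A$, the graphs $\phi-A$ and $\omega-A$ have the same distribution, so this bound also holds for $p(A,R)$ with the same probability. Given $A$ and $R$, the number of $\omega$-live edges from $A$ to $R$ is a sum of independent indicators with mean $p(A,R)$. A final Chernoff bound proves the lemma. □

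We can now use the random subgraph technique of Weimann and Yuster [18]. To *compress* a sample for $v$, repeat the following $\lceil50f^{L+1}\ln n\rceil$ times. Keep each live edge and each root independently with probability $1/f$. If some path of at most $L$ kept edges leads from $v$ to a kept root, store one such path. The sample is *certified* at $A$ if a stored path avoids $A$.

**Lemma 5.2.** *A certified sample succeeds. If $A$ is independent of the compression, and the sample succeeds with at most $f$ faults, then it is certified with probability at least $1-n^{-10}$.*

*Proof.* The first claim is immediate. For the second, fix a live path of at most $L$ edges from $v$ to a root that avoids $A$. With probability at least $f^{-L-1}(1-1/f)^f\ge f^{-L-1}/4$, a repetition keeps this path and its root and drops every fault. The path stored in that repetition then avoids $A$. □

### 5.2 The Complete Policy and Analysis

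We use descending-threshold greedy selection [3]. Each test has its own samples and is used at most once, so its samples cannot influence the active set on which it is evaluated.

**Algorithm 1.** For $\tau=n,n/2,n/4,\dots$, make a pass over $V$. Stop as soon as $\eta_A=0$. For each inactive node $v$ in the pass:

1. If there has been no load, or $\tau<\tau_0/\kappa$, or $\eta_A<\eta_0/\kappa$, set $(A_0,\tau_0,\eta_0)\leftarrow(A,\tau,\eta_A)$ and obtain a load.
2. Let $\nu$ be the power of two in $(\eta_A/2,\eta_A]$.
3. Seed $v$ if the test $(v,\tau,\nu)$ accepts.

**Tests.** A load contains a test for every $v\notin A_0$, every pass threshold $\tau\in[\tau_0/\kappa,\tau_0]$, and every integer power of two $\nu\ge1$ in $(\eta_0/(2\kappa),\eta_0]$. Put $\theta=\tau c(v)$, and let $C$ be a large constant.

The test accepts if $\theta\le1$ and rejects if $\theta\ge2\nu$. Otherwise, the host draws $J=\lceil C\nu\ln n/\theta\rceil$ independent samples at scale $\nu$ on $G-A_0$. It compresses and sends those that succeed for $v$ at $A_0$, up to a cap of $8C\kappa\ln n$ samples. The test accepts if at least $(C/8)\ln n$ of them are certified at $A$.

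**Theorem 5.3.** *Consider IC instances with costs in $[1,n]$ and cascade depth at most $L$. For every $\kappa\ge2$, Algorithm 1 has ratio $O(\log n)$ and uses at most $1+4\log_\kappa n$ loads of $n\kappa^{L+2}(L\log n)^{O(L)}$ bits. In particular, for constant $L$ and every $r\ge2$, it gives an $(r,s)$-policy with $s=n^{1+O(1/r)}\,\mathrm{polylog}\,n$.*

*Proof.* *Loads.* Every test accepts once $\tau\le1/n$. So the policy always reaches the target, in $O(\log n)$ passes whose thresholds span a factor of at most $n^3$. Each reload follows a drop by a factor $\kappa$ in $\tau$ or in $\eta_A$, which gives the stated count.

A load has $O(n\log^2n)$ tests, each with $O(\kappa\log n)$ samples. Each sample stores $O(f^{L+1}\log n)$ paths of $O(L\log n)$ bits. This gives the stated size. For the last assertion of the theorem, take $\kappa=\max\{2,n^{4/(r-1)}\}$.

*Accuracy.* Call a test *correct* if acceptance implies $\Gamma_A(v)\ge\theta/32$ and rejection implies $\Gamma_A(v)<\theta$. The two cases without samples are correct, since $1\le\Gamma_A(v)<2\nu$.

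Otherwise, $J\le2C\nu\ln n/\theta$. A sample succeeds with probability $\mathbb E[1-(1-1/\nu)^{I_A(v)}]$, which lies between $\Gamma_A(v)/(4\nu)$ and $\Gamma_A(v)/\nu$. The expected number of successes is thus at least $(C/4)\ln n$ if $\Gamma_A(v)\ge\theta$, and at most $(C/16)\ln n$ if $\Gamma_A(v)<\theta/32$. Chernoff bounds separate these cases.

It remains to check that every successful sample is sent and certified. If all tests before the load were correct, then $\Gamma_{A_0}(v)\le2\tau_0c(v)\le2\kappa\theta$. This holds because $v$ was rejected in the previous pass, or because $\tau_0=n$. At most $4C\kappa\ln n$ samples therefore succeed at $A_0$ in expectation, and the cap is exceeded with probability $n^{-\Omega(C)}$.

When the test is used, $|A\setminus A_0|<\eta_0<2\kappa\nu$. Lemmas 5.1 and 5.2 thus apply in $G-A_0$. The run draws $n^2\,\mathrm{polylog}\,n$ samples in total. By a union bound, all tests are correct except with probability $O(n^{-3})$.

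*Cost.* We compare each pass with an optimal policy, in the manner of [8]. Let $A$ be the active set at the start of the pass with threshold $\tau$, and let $\mathcal E$ be the event that all earlier tests were correct. On $\mathcal E$, we have $\Gamma_A(v)\le2\tau c(v)$ for all $v$.

For the analysis, run an optimal policy from scratch on the same realization and add its cascades to $A$. By monotonicity of $\Gamma$, each of its seeds $v$ has conditional expected truncated gain at most $2\tau c(v)$ on $\mathcal E$. Its realized truncated gains sum to $\eta_A$. Hence

$$\mathbb E[\eta_A\,\mathbb I_{\mathcal E}]\le2\tau\cdot\mathrm{OPT}.$$

A correctly accepted seed costs at most $32/\tau$ times its conditional expected truncated gain. The realized truncated gains in the pass sum to at most $\eta_A$. On $\mathcal E$, these seeds therefore contribute at most $64\,\mathrm{OPT}$ to the expected cost.

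There are $O(\log n)$ passes. A run with an incorrect test costs at most $n^2$, and $\mathrm{OPT}\ge1$. The ratio is therefore $O(\log n)$. □

## 6 CONCLUSION

Under IC with non-uniform costs, an adaptive seeding policy cannot have small summaries, few reloads and a good worst-case ratio all at once. For a fixed number $r$ of loads, a subpolynomial ratio requires $n^{1+1/r-o(1)}$ bits per load. For bounded cascade depth and costs in $[1,n]$, this is tight up to the constant multiplying $1/r$.

On that class, taking $\kappa=\log n$ shows that $O(\log n/\log\log n)$ near-linear loads suffice for a logarithmic ratio, while $\Omega(\sqrt{\log n}/\log\log n)$ are necessary. Closing this gap and removing the depth assumption remain open. Our lower bound also leaves open the cases of unit costs and of the probabilities $p(u,v)=1/|N_{\rm in}(v)|$ used in the experiments of [11].
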